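# Kalman Gains and the Sharp Minimax Risk of Non-Convex Stochastic Optimization under One-Sided Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Riccati equation of the Kalman filter determines how small a gradient any algorithm can reach from $T$ stochastic gradients. The objectives are non-convex, with a prescribed upper bound on curvature and no prescribed lower bound. Each query uses a fresh sample and returns no function value, and guarantees must hold in every dimension. For curvature bound $L$, initial gap $\Delta$, noise variance $\sigma^2>0$ and $\varepsilon^2<2L\Delta$, exactly
$$\left\lceil\Big(\frac{2L\Delta}{\varepsilon^2}-1\Big)\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\right\rceil$$
queries are necessary and sufficient for $E\|\nabla f\|^2\le\varepsilon^2$. The lower bound covers all randomized algorithms and uses only additive Gaussian noise. For matrix parameters with arbitrarily many columns, curvature bound $H$ and noise covariance $R$, the minimax risk is $\sqrt{2\Delta\Psi/T}+O(1/T)$, where $\Psi\le\operatorname{tr}(HR)$ is given by a Lyapunov equation. A steady-state Kalman gain attains this rate. When $H$ and $R$ do not commute, it acts as a non-symmetric preconditioner. Under two-sided smoothness and general noise of bounded covariance, the same rate holds for large $T$ up to a universal constant.

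## 1 Introduction

Kalman Gradient Descent (KGD) (Vuckovic, 2018) treats the gradient along the optimization path as a random walk observed in Gaussian noise, and descends along the filtered estimate. The filter is optimal for that model. The gradient of a fixed function is not a random walk, however, so this optimality says nothing yet about optimization. Two questions remain. How much can any filter gain over stochastic gradient descent (SGD)? Which random walk should the filter assume?

Known lower bounds do not answer them. Arjevani et al. (2023) show that SGD is optimal up to a constant factor, using scalar problem parameters and noise tailored to the objective and the query. This leaves room for a filter to gain a large constant, to exploit Gaussian noise, or to exploit the geometry of noise and curvature.

We answer both questions for the class on which the classical analysis of SGD runs, namely functions with a quadratic upper bound at every point. The main step is to plant a random walk inside a fixed smooth function, so that no algorithm can advance along it faster than the Kalman filter can track it. Our contributions are:

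- The exact dimension-free minimax risk under a scalar curvature bound, at every horizon and every positive noise level;
- Upper and lower bounds for matrix curvature and covariance that agree up to $O(1/T)$, with a convex program that selects the filter;
- A complexity parameter $\Psi$ that can be arbitrarily smaller than $\operatorname{tr}(HR)$, and that also governs two-sided smoothness up to a universal constant for large $T$;
- Examples with $m$ rows on which SGD with any fixed symmetric positive semidefinite preconditioner loses a factor of order $\sqrt m$ in average squared gradient norm, for large $T$.

The sharp constants belong to the one-sided class. Our hard functions have bounded derivatives of every positive order, but their negative curvature is not bounded in terms of $L$. We do not determine the sharp constant under two-sided smoothness.

Section 2 gives the setting and the filter. Section 3 states the main results, and Section 4 extends them. Section 5 covers earlier work, Section 6 gives an example, and Section 7 concludes. The proofs are in Appendix A.

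## 2 Problem Setup

The parameter is a matrix $x\in\mathbb R^{m\times n}$. We write $\langle x,y\rangle=\operatorname{tr}(x^Ty)$, $\|x\|^2=\langle x,x\rangle$ and $\|x\|_A^2=\operatorname{tr}(x^TAx)$. Fix $\Delta>0$ and symmetric positive definite $m\times m$ matrices $H,R,W$. The usual vector problem is the case $m=1$, $H=L$, $R=\sigma^2$, $W=1$.

**Assumption 1.** *The function $f$ is differentiable, $f(0)-\inf f\le\Delta$, and for all $x,y$,*
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|_H^2. \tag{1}$$

**Assumption 2.** *The oracle returns $g(x;\xi)=\nabla f(x)+\nu$, where $E\nu=0$ and $E[\nu\nu^T]\preceq R$ at every $x$.*

For the *Gaussian oracle*, $\nu$ has independent $\mathcal N(0,R/n)$ columns, whatever $x$ and $f$ are. We call $f$ *regular* if it is $C^\infty$ and each derivative of positive order is bounded.

An algorithm knows $H,R,W,\Delta,n$ and the budget $T\ge0$. It queries $x_0,\dots,x_{T-1}$, receives $y_t=g(x_t;\xi_t)$ with independent samples $\xi_t$, and outputs $\hat x$. Each query and the output is an arbitrary measurable function of a random seed and the earlier responses.

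**Definition 1 (Minimax Risk).** *Let*
$$\mathcal R_T=\sup_n\ \inf_{\text{algorithms}}\ \sup_{f,g}\ E\|\nabla f(\hat x)\|_W^2,$$
*where $f,g$ satisfy Assumptions 1 and 2. Let $\mathcal R_T^G\le\mathcal R_T$ be the same quantity restricted to regular $f$ and the Gaussian oracle.*

### 2.1 Linear Dynamics

Equality holds in (1) for the quadratics $\frac12\|x\|_H^2-\langle\gamma,x\rangle$. If $\gamma$ performs a random walk with increments $w_t$, the gradient $g_t=Hx_t-\gamma_t$ obeys
$$g_{t+1}=g_t+H(x_{t+1}-x_t)-w_{t+1},\qquad y_t=g_t+\nu_t. \tag{2}$$
Without the term in $H$, this is the gradient model of KGD. With it, this is the model of Chen et al. (2020), with the bound $H$ in place of a sampled Hessian. We use (2) only for design. None of our theorems assumes that the objective follows it.

### 2.2 Kalman Filtering

For process covariance $Q=E[w_tw_t^T]$, the prediction error covariance of the Kalman filter for (2) satisfies
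$$P_{t+1}=P_t-P_t(P_t+R)^{-1}P_t+Q.$$
Thus a matrix $P\succeq0$ is a steady state for exactly one process covariance. That covariance and the corresponding gain are
$$Q(P)=P(P+R)^{-1}P,\qquad K=P(P+R)^{-1}.$$
The step $x_{t+1}=x_t-H^{-1}\hat g_{t|t}$ makes the predicted gradient zero. The filtered estimate is then simply $\hat g_{t|t}=Ky_t$.

It remains to choose $P$. One step of the walk lowers the minimum of the quadratic by $\rho(P)/2$ on average, where
$$\rho(P)=\operatorname{tr}\big(H^{-1}Q(P)\big).$$
The function $\rho$ is convex, because $Q(P)=P-R+R(P+R)^{-1}R$. Let $\lambda_-$ and $\lambda_+$ be the smallest and largest eigenvalues of $HW$. We take the largest filtering error that the gap $\Delta$ can sustain:
$$V_T=\max\Big\{\operatorname{tr}(WP)\ :\ P\succeq0,\ \ T\rho(P)+\operatorname{tr}(WP)/\lambda_+\le2\Delta\Big\}. \tag{3}$$
Let $P_*$ be a maximizer with the smallest value of $\rho$, and let $K$ be its gain. Set
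$$S=H^{-1}-(I-K)^TH^{-1}(I-K),\qquad c=\operatorname{tr}(SP_*)/V_T.$$

> **Algorithm 1 (Least Favourable Kalman Descent)**
> 1. Compute $K$ and $c$ from (3), and set $x_0=0$.
> 2. For $t=0,\dots,T-1$, set $x_{t+1}=x_t-H^{-1}K\,g(x_t;\xi_t)$.
> 3. Return one of $x_0,\dots,x_{T-1},x_T$, with probabilities proportional to $c,\dots,c,1/\lambda_+$.

## 3 Analysis

We first state two properties of the filter. One leads to the upper bound and the other to the lower bound.

### 3.1 Filtering

**Theorem 1 (Filter Properties).**

*(a) (Descent) We have $c>0$, $S\succeq cW$, and $cV_T=\rho(P_*)+\operatorname{tr}(H^{-1}KRK^T)$.*

*(b) (Error Floor) Let $P\succ0$. Let $w_0\sim\mathcal N(0,P)$, $w_1,w_2,\ldots\sim\mathcal N(0,Q(P))$ and $\nu_0,\nu_1,\ldots\sim\mathcal N(0,R)$ be independent vectors in $\mathbb R^m$. Put $z_k=\sum_{i\le k}a_{ki}w_i+\nu_k$, with fixed scalars $|a_{ki}|\le1$. Then for every $j\ge t$ and every choice of signs,*
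$$\operatorname{Cov}\Big(\sum_{i\le j}\pm w_i\ \Big|\ z_0,\dots,z_{t-1}\Big)\succeq P.$$

*Proof.* See Appendix A.1. ∎

Part (b) says that an observer who sees at most one new increment per step cannot improve on the steady-state error, even by revisiting old states or changing signs.

### 3.2 Optimization

**Theorem 2 (Minimax Risk).**

*(a) Under Assumptions 1 and 2, for every $n$, Algorithm 1 satisfies $E\|\nabla f(\hat x)\|_W^2\le V_T$.*

*(b) Let $P\succ0$ satisfy $\operatorname{tr}(H^{-1}P)+T\rho(P)<2\Delta$. Let $\varepsilon,\eta>0$ with $\varepsilon^2<\operatorname{tr}(WP)$. There is an $n_0$ such that, for every $n\ge n_0$ and every algorithm, some regular $f$ satisfying Assumption 1 has the following property. Under the Gaussian oracle, with probability at least $1-\eta$, all $T$ queries and the output have $\|\nabla f\|_W>\varepsilon$.*

*(c) With $\kappa=(\lambda_-^{-1}-\lambda_+^{-1})/(2\Delta)$, for every $T$,*
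$$\frac{V_T}{1+\kappa V_T}\ \le\ \mathcal R_T^G\ \le\ \mathcal R_T\ \le\ V_T.$$
*In particular, both risks equal $V_T$ when $HW$ is a multiple of the identity.*

*Proof.* See Appendix A.2. ∎

The function in (b) is a smoothed minimum of quadratics whose linear terms are $w_0\pm w_1\pm\dots\pm w_j$. When a query approaches the minimizer of one quadratic, a small perturbation makes a quadratic of the next level take over. In high dimension the perturbation can be made negligible, so it costs no constant factor. Theorem 1(b) then limits every algorithm to one level per query.

**Corollary 1 (Exact Complexity).** *Let $H=LI$, $W=I$ and $\sigma^2=\operatorname{tr}R$. For every $T$, both $\mathcal R_T$ and $\mathcal R_T^G$ equal the positive root $V$ of*
$$V+\frac{TV^2}{V+\sigma^2}=2L\Delta.$$
*Algorithm 1 is SGD with stepsize $\frac1L\cdot\frac V{V+\sigma^2}$. For $0<\varepsilon^2<2L\Delta$, the least $T$ with $\mathcal R_T\le\varepsilon^2$ is $\lceil(2L\Delta/\varepsilon^2-1)(1+\sigma^2/\varepsilon^2)\rceil$.*

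On this class, therefore, no filter, momentum scheme or adaptive rule saves even one query in the worst case. A matrix gain does help when curvature and noise are misaligned. Let $X\succ0$ be the solution of
$$H^{-1}XR^{-1}+R^{-1}XH^{-1}=2W,\qquad\text{and put}\quad\Psi=\operatorname{tr}(WX). \tag{4}$$
Then $J=H^{-1}XR^{-1}-W$ is skew-symmetric.

**Corollary 2 (Sharp Rate).** *For fixed $H,R,W,\Delta$, both $\mathcal R_T$ and $\mathcal R_T^G$ equal $\sqrt{2\Delta\Psi/T}+O(1/T)$, and*
$$H^{-1}K=\sqrt{\frac{2\Delta}{T\Psi}}\,\big(W+J+o(1)\big).$$
*Moreover,*
$$\Psi=\min_{N^T=-N}\operatorname{tr}\big((W+N)^TH(W+N)R\big), \tag{5}$$
*with unique minimizer $N=J$. For $W=I$ we have $\Psi\le\operatorname{tr}(HR)$, with equality if and only if $HR=RH$.*

*Proof of Corollaries 1 and 2.* See Appendix A.3. ∎

For the Euclidean criterion, the leading-order optimal method is thus SGD plus a skew term. That term leaves first-order descent unchanged and moves noise into directions of low curvature.

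### 3.3 Scalability

Problem (3) is a convex program in one $m\times m$ matrix, and it is solved once. Each iteration then costs one product of an $m\times m$ matrix with the gradient. No covariance recursion or momentum buffer is needed. The method does require $H,R,\Delta$ and $T$ in advance.

## 4 Extensions

### 4.1 Two-Sided Smoothness

Let $\mathcal R_T^\pm$ be the risk of Definition 1 when $f$ must also satisfy
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle-\tfrac12\|y-x\|_H^2.$$
This is the matrix smoothness and noise model used by An et al. (2025). The oracle may be any oracle satisfying Assumption 2.

**Theorem 3.** *There is a universal $c_0>0$ such that, for all $H,R,W,\Delta$ and all sufficiently large $T$,*
$$c_0\sqrt{\Delta\Psi/T}\ \le\ \mathcal R_T^\pm\ \le\ \sqrt{2\Delta\Psi/T}+O(1/T).$$

*Proof.* See Appendix A.3. ∎

### 4.2 Symmetric Preconditioners

Preconditioners are usually taken to be symmetric. The next result shows that no fixed symmetric one can replace the Kalman gain.

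**Theorem 4.** *Let $W=I$, $n=1$ and $\Delta>0$. For every $m$ there are $H,R$ such that the following holds for all sufficiently large $T$. For every symmetric $M\succeq0$ there is a convex quadratic $f$ satisfying Assumption 1 on which the iteration $x_{t+1}=x_t-My_t$, started at $0$ with the Gaussian oracle, has*
$$\frac1T\sum_{t<T}E\|\nabla f(x_t)\|^2\ \ge\ \frac{\sqrt m}{50}\,V_T.$$

*Proof.* See Appendix A.3. ∎

The condition number of $R$ relative to $H$ in these examples is exponential in $m$.

## 5 Related Work

Vuckovic (2018) and Chen et al. (2020) filter gradients under models like (2), without minimax guarantees. The link between constant-gain stochastic approximation and Kalman tracking of a drifting parameter is classical (Benveniste et al., 1990). There the drift is assumed, whereas our objective is fixed. Matching a linear method with a Gaussian least favourable prior follows the pattern of Pinsker (1980). The proof of Theorem 1(b) is a Gaussian case of the argument of Van Trees (1968).

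Our upper bound uses the descent argument of Ghadimi and Lan (2013). The closest lower bounds concern Lipschitz gradients. Drori and Shamir (2020) come asymptotically within a factor $2\sqrt2$ of the SGD guarantee, for SGD-type methods only. Arjevani et al. (2023) cover all algorithms, up to a constant and with query-dependent noise. Theorem 3 is derived from their result, while Theorem 2 does not use it. Faster rates are possible with sample reuse and mean-squared smoothness (Fang et al., 2018), or with a prescribed Lipschitz constant for the Hessian (Cutkosky & Mehta, 2020).

An exact minimax risk is known for noiseless smooth convex minimization (Kim & Fessler, 2016; Drori, 2017). Grimmer and Shen (2026) analyse stepsize schedules for convex SGD exactly. Abbaszadehpeivasti et al. (2022) give exact rates for noiseless gradient descent on non-convex functions with Lipschitz gradient. Their rate is better than $2L\Delta/(T+1)$, so a lower curvature bound can change the sharp constant. To our knowledge, Corollary 1 is the first exact minimax risk over all algorithms for a class of non-convex stochastic problems.

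Our construction borrows three ideas. Maxima of nearly orthogonal linear forms with small offsets come from Nemirovski (1994). Chains of hidden directions for stationarity come from Carmon et al. (2020). The difficulty of locating small gradients near kinks is the theme of Kornowski and Shamir (2021).

Thomas et al. (2020) study the joint effect of curvature and covariance for positive definite preconditioners. Skew-symmetric drift is a known way to accelerate diffusions (Hwang et al., 1993). In our setting it reduces the cost of gradient noise.

## 6 An Example

Take $m=2$, $W=I$, $0<\delta<1$, and
$$H=\begin{bmatrix}1&0\\0&\delta\end{bmatrix},\qquad R=\frac12\begin{bmatrix}1+\delta&1-\delta\\1-\delta&1+\delta\end{bmatrix}.$$
The two matrices have the same spectrum, and their axes differ by $45^\circ$. Problem (5) has one scalar variable, and solving it gives
$$\operatorname{tr}(HR)=\frac{(1+\delta)^2}2,\qquad\Psi=\frac{4\delta(1+\delta^2)}{(1+\delta)^2}\le4\delta.$$
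At high accuracy, Algorithm 1 therefore needs at most about $8\delta$ times the number of samples in the classical guarantee for SGD with a scalar stepsize.

## 7 Conclusions

Under an upper curvature bound, a random walk is a least favourable model for the gradient. This holds exactly when $HW$ is scalar, and up to $O(1/T)$ in general. The result fixes the filter's process covariance, and it shows that the leading-order benefit of filtering is captured by a constant matrix gain. Two questions remain open: the sharp constant under two-sided smoothness, and the lower-order gap in Theorem 2(c).

## A Proofs

We use one change of variables repeatedly. For invertible $B$, the substitution $x=Bx'$ replaces each matrix $A\in\{H,R,P,Q(P),X\}$ by $B^TAB$. It replaces $W$ by $B^{-1}WB^{-T}$, and a preconditioner $M$ by $B^{-1}MB^{-T}$. It preserves the assumptions, the risks, and the numbers $\rho(P),V_T,\Psi,\lambda_\pm$. In particular, we may assume $H=I$ when convenient.

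### A.1 Filtering Proofs

**Proof of Theorem 1(a).** Since $I-K=R(P_*+R)^{-1}$, the derivative of $Q$ at $P_*$ is
$$dQ=dP-(I-K)\,dP\,(I-K)^T.$$
Hence $d\rho=\operatorname{tr}(S\,dP)$. By its definition, $P_*$ minimizes $\rho$ on the convex set $\{P\succeq0:\operatorname{tr}(WP)=V_T\}$. So $\operatorname{tr}(SP)\ge\operatorname{tr}(SP_*)=cV_T$ on this set. Taking $P=V_Tzz^T/(z^TWz)$ for $z\ne0$ gives $S\succeq cW$.

Next, $KP_*=P_*K^T=K(P_*+R)K^T=Q(P_*)$. It follows that
$$P_*-(I-K)P_*(I-K)^T=Q(P_*)+KRK^T.$$
Multiplying by $H^{-1}$ and taking traces gives the stated identity. Since $P_*\ne0$, it also gives $c>0$. ∎

**Proof of Theorem 1(b).** By symmetry of the $w_i$, we may take all signs positive. The summands with $i>t$ are independent of everything else, so we may take $j=t$. A congruence makes $P$ and $R$ diagonal, and then $Q(P)$ is diagonal too. The coordinates are now independent, so it suffices to treat $m=1$.

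Write $K=P/(P+R)$ and $\ell=1-K$. Then $Q=KP$ and $1/R=K/(\ell P)$. Put $\beta_0=\ell^t$ and $\beta_i=K\ell^{t-i}$ for $1\le i\le t$. These numbers are positive, and $\sum_{i\le k}\beta_i=\ell^{t-k}$. Hence $d_k=\sum_{i\le k}a_{ki}\beta_i$ satisfies $|d_k|\le\ell^{t-k}$. Define
$$Z=\frac{\beta_0w_0}P+\sum_{i=1}^t\frac{\beta_iw_i}Q-\sum_{k<t}\frac{d_k\nu_k}R.$$
Then $E[Zz_k]=0$ for $k<t$, and $E[Z\gamma]=1$ for $\gamma=\sum_{i\le t}w_i$. Since $K(1+\ell)=1-\ell^2$,
$$EZ^2\le\frac1P\Big(\ell^{2t}+K(1+\ell)\sum_{i=1}^t\ell^{2(t-i)}\Big)=\frac1P.$$
The conditional mean $\hat\gamma$ of $\gamma$ is linear in the $z_k$, so $E[Z(\gamma-\hat\gamma)]=1$. Cauchy–Schwarz gives $E(\gamma-\hat\gamma)^2\ge P$. For jointly Gaussian variables, this is the conditional variance. ∎

### A.2 Stochastic Optimization Proofs

**Proof of Theorem 2(a).** Minimizing the right side of (1) over $y$ gives
$$2\big(f(x)-\inf f\big)\ge\|\nabla f(x)\|_{H^{-1}}^2\ge\|\nabla f(x)\|_W^2/\lambda_+. \tag{6}$$
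Let $e_t=E\|\nabla f(x_t)\|_W^2$. By (1), Assumption 2 and Theorem 1(a),
$$2E[f(x_t)-f(x_{t+1})]\ge E\|\nabla f(x_t)\|_S^2-\operatorname{tr}(H^{-1}KRK^T)\ge c(e_t-V_T)+\rho(P_*).$$
All these expectations are finite, by (6) and induction. Summing over $t<T$ and applying (6) at $x_T$ gives
$$2\Delta\ge c\sum_{t<T}(e_t-V_T)+\frac{e_T-V_T}{\lambda_+}+\Big[T\rho(P_*)+\frac{V_T}{\lambda_+}\Big].$$
The bracket equals $2\Delta$, since otherwise $P_*$ could be scaled up in (3). So the weighted mean of the $e_t$ is at most $V_T$. ∎

We now prove part (b), with $H=I$ and $Q=Q(P)$. The letter $C$ denotes constants independent of $n$, of the algorithm and of all random draws. We write $x_T$ for the algorithm's output.

**The hard function.** Choose $\theta\in(\frac12,1)$ and $b,\varepsilon_1,\varepsilon_2,D$ such that
$$\operatorname{tr}(P+TQ)<b<2\theta\Delta,\qquad\varepsilon<\varepsilon_1<\varepsilon_2<\sqrt{\operatorname{tr}(WP)},$$
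$$D\ge4\max(1,\sqrt b),\qquad\lambda_{\min}(W)D^2/2>\varepsilon^2.$$
Fix a smooth $\chi:\mathbb R\to[-1,1]$ equal to $1$ on $(-\infty,\varepsilon_1^2]$ and to $-1$ on $[\varepsilon_2^2,\infty)$. Put $\delta=n^{-1/3}$, and take $n$ large enough that $(3T+1)\delta\le1$.

Draw independent $m\times n$ matrices $w_0,\dots,w_T$ with independent columns. The columns of $w_0$ are $\mathcal N(0,P/n)$, and all others are $\mathcal N(0,Q/n)$. For a sign string $s=(s_1,\dots,s_j)$ of length $|s|=j\in\{0,\dots,T\}$, put
$$\gamma_s=w_0+\sum_{i=1}^js_iw_i,\qquad\chi_s(x)=\chi\big(\|\theta x-\gamma_s\|_W^2\big).$$
The derivatives of $\chi_s$ vanish unless $\|\theta x-\gamma_s\|_W\le\varepsilon_2$. So its gradient, and its Hessian in operator norm, are bounded by $C$.

Let $\mathcal S_t$ consist of the strings of length at most $t$ and one extra symbol $\infty$. Draw independent uniform variables $u_s\in[0,1]$ for $s\in\mathcal S_T$. Writing $s^-$ for $s$ without its last sign, define
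$$q_s(x)=\frac\theta2\|x\|^2-\langle\gamma_s,x\rangle-3\delta|s|\,\chi_{s^-}(x)-\delta u_s,$$
$$q_\infty(x)=D\sqrt{D^2+\|x\|^2}-\delta u_\infty.$$
The term in $\chi$ is absent for the empty string. Let $s(x)$ minimize $q_s(x)$ over $\mathcal S_T$, with ties broken in a fixed order. Put $G(x)=\nabla q_{s(x)}(x)$. We first analyse the field $G$, and smooth it at the end.

Let $\mathcal E$ be the event that $\|\gamma_s\|^2\le b$ for all strings $s$. By the law of large numbers, $\Pr(\mathcal E)\to1$ as $n\to\infty$.

For $0\le t\le T$, call a point $x$ *$t$-uninformed* if

- (i) $\|\theta x-\gamma_s\|_W>\varepsilon_2$ for every string with $|s|\ge t$; and
- (ii) either $\|x\|\ge8D$, or $|\langle w_i,x\rangle|\le\delta$ for all $i>t$.

**Lemma 1.** *Let $n$ be large and suppose $\mathcal E$ holds. If $x$ is $t$-uninformed, then $s(x)\in\mathcal S_t$ and $\|G(x)\|_W>\varepsilon$.*

*Proof.* Suppose first that $\|x\|\ge8D$. Every string $s$ has
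$$q_s(x)\ge\tfrac14\|x\|^2-\tfrac14D\|x\|-1\ge\tfrac74D\|x\|-1>\tfrac98D\|x\|\ge q_\infty(x).$$
So $s(x)=\infty$.

Suppose instead that $\|x\|<8D$. Let $|s|=j>t$, and let $s'$ be the prefix of $s$ of length $t$. By (i), $\chi_{s^-}(x)=-1$. By (ii),
$$q_s(x)-q_{s'}(x)\ge-(j-t)\delta+3j\delta-3t\delta-\delta>0.$$
Thus $s(x)\in\mathcal S_t$ in both cases.

We turn to the gradient. If $\|x\|\le D$, the empty string has $q_\emptyset(x)\le\frac34D^2<D^2-1\le q_\infty(x)$. So $s(x)=\infty$ implies $\|x\|>D$. In that case $\|G(x)\|^2\ge D^2/2$, and hence $\|G(x)\|_W>\varepsilon$.

Now let $s=s(x)$ be a string. We claim that $\|\theta x-\gamma_s\|_W>\varepsilon_1$. For $|s|=T$ this follows from (i). If it failed for $|s|<T$, we would have $\chi_s(x)=1$. One of the two one-sign extensions $s'$ of $s$ has $\langle\gamma_{s'}-\gamma_s,x\rangle\ge0$. For this extension,
$$q_{s'}(x)-q_s(x)\le-3\delta(|s|+1)+3\delta|s|+\delta<0,$$
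which contradicts the choice of $s$. The claim gives $\|G(x)\|_W\ge\varepsilon_1-C\delta>\varepsilon$ for large $n$. ∎

**Lemma 2.** *Run an algorithm with the responses $y_t=G(x_t)+\nu_t$, where $\nu_t$ is the noise of the Gaussian oracle. With probability tending to $1$ as $n\to\infty$, uniformly over algorithms, $\mathcal E$ holds and $x_t$ is $t$-uninformed for every $t\le T$.*

*Proof.* Suppose $\mathcal E$ holds and $t$ is the first index at which the conclusion fails. By Lemma 1, $s(x_k)\in\mathcal S_k$ for all $k<t$.

For a fixed sequence $\pi=(\pi_0,\dots,\pi_{t-1})\in\mathcal S_0\times\dots\times\mathcal S_{t-1}$, consider the auxiliary run whose $k$th response is $\nabla q_{\pi_k}(x_k^\pi)+\nu_k$. It uses the same seed and noise as the true run. If $s(x_k)=\pi_k$ for all $k<t$, then $x_t=x_t^\pi$. The number of pairs $(t,\pi)$ does not depend on $n$. By a union bound, it suffices to show that each $x_t^\pi$ is $t$-uninformed with probability tending to $1$. We do not condition on $\mathcal E$, or on agreement of the two runs.

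*Condition (ii).* The point $x_t^\pi$ is independent of $w_i$ for $i>t$. Given $x_t^\pi$ with $\|x_t^\pi\|<8D$, the variable $\langle w_i,x_t^\pi\rangle$ is centred with variance at most $C/n$. So (ii) fails with probability at most $C/(n\delta^2)\to0$.

*Condition (i).* Let $\mathbb P$ be the joint law of the seed, the $w_i$ and the responses in the auxiliary run. Let $\mathbb P_0$ be the law obtained by deleting the term in $\nabla\chi$ from every response.

Given the seed, the $w_i$ and the earlier responses, the next response is Gaussian under both laws. The covariances agree, and the means differ by some $d$ with $\|d\|\le C\delta$. The one-step likelihood ratio has conditional second moment $\exp(n\|d\|_{R^{-1}}^2)$ under $\mathbb P_0$. Iterated conditioning and Cauchy–Schwarz give, for every event $A$,
$$\mathbb P(A)\le\exp(Cn^{1/3})\,\mathbb P_0(A)^{1/2}. \tag{7}$$

Under $\mathbb P_0$, the point $x_t^\pi$ is a function of the seed and of $z_k=-\gamma_{\pi_k}+\nu_k$ for $k<t$, where $\gamma_\infty=0$. Fix a string with $|s|\ge t$. Apply Theorem 1(b) to each column, scaled by $\sqrt n$. Given the seed and the $z_k$, the columns of $\gamma_s$ are independent Gaussians with covariance $\Sigma/n$, where $\Sigma\succeq P$ does not depend on $n$.

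For a Gaussian vector $h$ with covariance $\Sigma$ and any mean, $Ee^{-\zeta h^TWh}\le\det(I+2\zeta W\Sigma)^{-1/2}$ for all $\zeta>0$. Markov's inequality therefore gives
$$\mathbb P_0\big(\|\theta x_t^\pi-\gamma_s\|_W\le\varepsilon_2\big)\le\Big[e^{\zeta\varepsilon_2^2}\det(I+2\zeta W\Sigma)^{-1/2}\Big]^n.$$
Since $\operatorname{tr}(W\Sigma)>\varepsilon_2^2$, the bracket is less than $1$ for small $\zeta$. This exponential decay dominates the factor in (7). A union bound over $s$ completes the proof. ∎

**Proof of Theorem 2(b).** For $\tau>0$ put
$$f_\tau=-\tau\log\sum_{s\in\mathcal S_T}e^{-q_s/\tau}.$$

*The function is admissible.* For large $n$, every $q_s$ has Hessian at most $I$. For strings this holds because $\theta+C\delta\le1$, and for $q_\infty$ it follows by differentiation. The Hessian of $f_\tau$ is a convex combination of these Hessians minus a positive semidefinite matrix. So (1) holds.

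We have $f_\tau(0)\le q_\emptyset(0)\le0$. On $\mathcal E$,
$$\inf f_\tau\ge-\frac b{2\theta}-(3T+1)\delta-\tau\log|\mathcal S_T|\ge-\Delta$$
for large $n$ and small $\tau$. To see that $f_\tau$ is regular, write
$$f_\tau=q_\infty-\tau\log\Big(1+\sum_{s\ne\infty}e^{-(q_s-q_\infty)/\tau}\Big).$$
The function $q_\infty$ is regular. Each difference $q_s-q_\infty$ grows quadratically and has polynomially bounded derivatives, so the second term is regular too.

*The lower bound survives smoothing.* Fix $n$ so large that the preceding statements and Lemma 1 hold, and that the probability in Lemma 2 exceeds $1-\eta/2$. Fix an algorithm. Let $\mu$ be the product of the law of $(w,u)$, the law of the seed, and Lebesgue measure on $(y_0,\dots,y_{T-1})$. Let $\varphi$ be the noise density. With respect to $\mu$, the run on $f_\tau$ has density
$$\prod_{t<T}\varphi\big(y_t-\nabla f_\tau(x_t)\big).$$
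The run of Lemma 2 has the same density with $G$ in place of $\nabla f_\tau$.

On this product space, each $x_t$ is a function of the seed and the $y_k$ alone. With all other variables fixed, a tie among the values $q_s(x_t)$ confines $u$ to finitely many hyperplanes. By Fubini's theorem, ties form a $\mu$-null set. Away from ties, $\nabla f_\tau(x_t)\to G(x_t)$ as $\tau\to0$, so the densities converge as well. Fatou's lemma and Lemmas 1 and 2 give
$$\liminf_{\tau\to0}\ \Pr\Big(\mathcal E,\ \min_{t\le T}\|\nabla f_\tau(x_t)\|_W>\varepsilon\Big)\ge1-\eta/2,$$
where the probability refers to the run on $f_\tau$. Fix a small $\tau$. Then some realization of $(w,u)$ in $\mathcal E$ has conditional probability at least $1-\eta$, and it defines the required $f$. ∎

**Proof of Theorem 2(c).** The upper bound is part (a). Since $H^{-1}\preceq W/\lambda_-$,
$$\operatorname{tr}(H^{-1}P_*)+T\rho(P_*)\le2\Delta(1+\kappa V_T).$$
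The left side is a convex function of $P_*$ that vanishes at $0$. So for $0<\beta<1/(1+\kappa V_T)$, part (b) applies to $\beta P_*$ plus a small multiple of $I$. Letting $\eta\to0$ and $\varepsilon^2\uparrow\beta V_T$ gives $\mathcal R_T^G\ge\beta V_T$. Now let $\beta\uparrow1/(1+\kappa V_T)$. ∎

### A.3 Miscellaneous Proofs

**Proof of Corollary 1.** Here $\kappa=0$, and the constraint in (3) reads $\operatorname{tr}P+T\operatorname{tr}Q(P)\le2L\Delta$. Cauchy–Schwarz, applied to $(P+R)^{-1/2}P$ and $(P+R)^{1/2}$, gives
$$(\operatorname{tr}P)^2\le\operatorname{tr}Q(P)\,\operatorname{tr}(P+R).$$
Equality holds exactly when $P$ is a multiple of $R$. Hence $P_*=VR/\sigma^2$ and $K=\frac V{V+\sigma^2}I$, with $V$ as stated. The left side of the equation for $V$ is increasing in $V$. So $V\le\varepsilon^2$ if and only if $\varepsilon^2+T\varepsilon^4/(\varepsilon^2+\sigma^2)\ge2L\Delta$, which gives the query count. ∎

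**Proof of Corollary 2.** Take $H=I$ first. The unique solution of (4) is
$$X=2\int_0^\infty e^{-sR^{-1}}We^{-sR^{-1}}\,ds\succ0.$$
Let $\rho_0(P)=\operatorname{tr}(PR^{-1}P)$, a positive definite quadratic form on symmetric matrices. By (4), $\operatorname{tr}(WP)=\operatorname{tr}(XR^{-1}P)$. Hence $\rho_0(X)=\Psi$ and $\operatorname{tr}(WP)\le\sqrt{\Psi\rho_0(P)}$. Also, for $P\succeq0$,
$$\rho(P)\le\rho_0(P)\le\big(1+\|P\|\,\|R^{-1}\|\big)\rho(P).$$

The feasible sets in (3) are bounded uniformly in $T$. So $\rho_0(P_*)=O(1/T)$ and $\|P_*\|=O(T^{-1/2})$. It follows that $\rho_0(P_*)\le(1+O(T^{-1/2}))\,2\Delta/T$, and therefore $V_T\le\sqrt{2\Delta\Psi/T}+O(1/T)$.

Conversely, $P=\alpha X$ is feasible when $\alpha>0$ solves $T\alpha^2\Psi+\alpha\Psi/\lambda_+=2\Delta$. This gives $V_T\ge\sqrt{2\Delta\Psi/T}-O(1/T)$. Theorem 2(c) now yields the rate.

Put $\alpha_T=\sqrt{2\Delta/(T\Psi)}$. Every limit point $Y$ of the bounded sequence $P_*/\alpha_T$ has $\rho_0(Y)\le\Psi=\operatorname{tr}(WY)$. Then $\rho_0(Y-X)\le0$, so $Y=X$. Thus $K/\alpha_T\to XR^{-1}$, which is the stated limit after undoing the change of variables.

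For general $H$, the matrix $H(W+J)R=X$ is symmetric, and so is orthogonal to every skew matrix. For skew $N$ this gives
$$\operatorname{tr}\big((W+N)^TH(W+N)R\big)=\Psi+\operatorname{tr}\big((N-J)^TH(N-J)R\big),$$
which proves (5). For $W=I$, the equality $\Psi=\operatorname{tr}(HR)$ means $J=0$, that is, $X=HR$. This holds exactly when $HR$ is symmetric. ∎

For the last two proofs, note that when $H=I$ and $R=\operatorname{diag}(r_i)$, equation (4) gives
$$\Psi=\sum_{i,j}W_{ij}^2\,\frac{2r_ir_j}{r_i+r_j}. \tag{8}$$

**Proof of Theorem 3.** The upper bound follows from Corollary 2. For the lower bound we use Theorem 3 of Arjevani et al. (2023), in the following form.

> There are universal $c_1,c_2>0$ with this property. If $\epsilon\le c_2\sqrt{\Delta'}$ and $T+1<c_1\Delta'r/\epsilon^4$, then there are a dimension $d$, a distribution over functions $F:\mathbb R^d\to\mathbb R$ with 1-Lipschitz gradient and $F(0)-\inf F\le\Delta'$, and an unbiased oracle of variance at most $r$, such that every algorithm with $T$ queries has $E\|\nabla F(\hat x)\|>\epsilon$.

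Take $H=I$ and $R$ diagonal. Put index $i$ in group $k$ if $2^k\le r_i<2^{k+1}$. Let $W^{kl}$ be the corresponding blocks of $W$. Since $W\succeq0$, we have $\|W^{kl}\|^2\le\|W^{kk}\|\,\|W^{ll}\|$. With $z_k=2^{k/2}\|W^{kk}\|$, formula (8) gives
$$\Psi\le4\sum_{k,l}2^{-|k-l|/2}z_kz_l\le24\sum_kz_k^2.$$
Set $r_i'=2^k$ on group $k$, so that $R'=\operatorname{diag}(r_i')\preceq R$. Rotate within each group to diagonalize $W^{kk}$. This leaves $R'$ unchanged, and
$$\Psi':=\sum_iW_{ii}^2r_i'=\sum_kz_k^2\ge\Psi/24.$$

Let $\Delta_i=\Delta W_{ii}^2r_i'/\Psi'$ and $\epsilon_i^4=c_1\Delta_ir_i'/(2T+2)$. For large $T$, the cited theorem applies to each triple $(\Delta_i,r_i',\epsilon_i)$. Draw the resulting functions $F_i$ and their oracles independently. Give each row its own set of columns, and put $f(x)=\sum_iF_i(x^{(i)})$, where $x^{(i)}$ is the part of row $i$ in its own columns.

This $f$ is two-sided smooth with gap at most $\Delta$. The rows of the gradient have disjoint supports, as do the rows of the noise. Hence $E[\nu\nu^T]\preceq R'$ and $\|\nabla f\|_W^2=\sum_iW_{ii}\|\nabla F_i\|^2$. An algorithm for $f$ yields one for $F_i$, by simulating the other rows from its seed. Its expected loss is therefore at least
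$$\sum_iW_{ii}\epsilon_i^2=\sqrt{\frac{c_1\Delta\Psi'}{2T+2}}\ge\sqrt{\frac{c_1\Delta\Psi}{96\,T}}.\qquad∎$$

**Proof of Theorem 4.** Changes of variables preserve symmetry and semidefiniteness of $M$. So we may build the example with $H=I$ and general $W$, and then transform it to $W=I$.

Let $r_i=4^i$ and $v_i=2^{-i/2}$ for $1\le i\le m$. For $W=vv^T$, the sum in (8) equals
$$\sum_{i,j}\frac2{2^{i-j}+2^{j-i}}<5m.$$
Take $R=\operatorname{diag}(r_i)$ and $W=vv^T+\zeta I$, with $\zeta>0$ so small that $\Psi\le5m$. Write $\mathcal L(f)=\frac1T\sum_{t<T}E\|\nabla f(x_t)\|_W^2$.

First let $f_1(x)=\frac12\|x\|^2$. If $M$ has an eigenvalue above $1$, then
$$E\|x_t\|_W^2\ge\operatorname{tr}(WMRM)\ge\zeta\qquad\text{for all }t\ge1,$$
and the claim holds for large $T$. So assume $M\preceq I$. Put $h_k=(I-M)^kv$ and $N=\lfloor T/2\rfloor$, and define
$$D_i=\sum_{k<N}(h_{k,i}-h_{k+1,i})^2,\qquad U_i=\sum_{k\le N}h_{k,i}^2.$$
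Since $E\langle v,x_t\rangle^2=\sum_{k<t}\|h_k-h_{k+1}\|_R^2$, we have $\mathcal L(f_1)\ge\frac12\sum_ir_iD_i$.

Next let $A=(I+TM)^{-1}$ and $p=\sqrt{2\Delta/(v^TAv)}\,Av$. The quadratic $f_2(x)=\frac12x^TAx+p^Tx$ satisfies Assumption 1, and $E\nabla f_2(x_t)=(I-AM)^tp$. The matrices $A$ and $M$ commute, and the eigenvalues of $AM$ lie in $[0,1/T]$. So for $t<T$,
$$\langle v,E\nabla f_2(x_t)\rangle\ge e^{-1}\sqrt{2\Delta\,v^TAv}.$$
For $\mu\in[0,1]$ we have $\sum_{k<T}(1-\mu)^{2k}\le2T/(1+T\mu)$. Thus $\sum_iU_i\le2T\,v^TAv$, and
$$\mathcal L(f_1)+\mathcal L(f_2)\ge\sum_i\Big(\frac{r_iD_i}2+\frac{\Delta U_i}{e^2T}\Big).$$

Fix $i$. If $h_{k,i}^2\le v_i^2/2$ for some $k\le N$, then
$$v_i^2/2\le\sum_{k<N}|h_{k,i}^2-h_{k+1,i}^2|\le2\sqrt{D_iU_i}.$$
Since $v_i^2\sqrt{r_i}=1$, the arithmetic–geometric mean inequality shows that the $i$th summand is at least $\frac1{4e}\sqrt{2\Delta/T}$. If there is no such $k$, then $U_i\ge Tv_i^2/4$, and the same bound holds for large $T$.

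So one of $f_1,f_2$ has $\mathcal L\ge\frac m{8e}\sqrt{2\Delta/T}$. None of the thresholds on $T$ depends on $M$. Finally, $V_T\le(1+o(1))\sqrt{5m}\sqrt{2\Delta/T}$ and $8e\sqrt5<50$. ∎
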